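# The Limits of Last-iterate Convergence for Heterogeneous Learning in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In heterogeneous learning, one player of a time-varying zero-sum game learns while the other best-responds. Existing last-iterate guarantees need the equilibria to be fixed, convergent or slowly moving. We let the learner's Nash policy follow an unknown path from an arbitrary set $\mathcal U$, leave the payoffs otherwise free, and ask when convergence is possible.

For every $\mathcal U$, convergence is possible from one payoff vector per round against a best response if and only if it is possible from the entire payoff matrices. Every positive accuracy is attainable if and only if $\mathcal U$ is separable in the supremum norm, and for $F_\sigma$ sets the same condition characterizes exact convergence. In contrast, deterministic simultaneous gradient play fails as soon as $\mathcal U$ contains two asymptotically different paths.

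A centerpoint theorem with margins makes this quantitative. If one of $N$ paths is always $\gamma$-optimal, a learner with $n$ actions can be $20\gamma^{1/n}$-optimal in all but $\log_{n/(n-1)}N$ rounds. The base is optimal, and so is the exponent when the path is only eventually $\gamma$-optimal. Finally, structure in the payoffs can replace separability: a single learner converges in all Hölder quasi-periodic games with unknown frequencies.

## KEYWORDS

Last-iterate convergence, Heterogeneous learning, Moving equilibria, Learnability, Centerpoints

## 1 INTRODUCTION

A learning rule converges in the last iterate if the strategies it actually plays become optimal. In a fixed zero-sum game, optimistic methods have this property [26]. Once the payoffs change, the property is fragile. Optimistic methods can diverge in periodic games whose stage games share an equilibrium [10, 11], and gradient dynamics can resonate with a moving equilibrium [12].

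A recent paper [2] proposes heterogeneous learning as a remedy: Player X runs Mirror Descent while Player Y best-responds. It introduces *decomposable* games, in which payoffs may vary arbitrarily provided that one fixed strategy of X is nearly optimal in late rounds. It suggests that homogeneous learning is inherently limited, and it seeks the limits of the heterogeneous approach. Periodic games with distinct equilibria are left open, and in its experiments Mirror Descent does not follow those equilibria.

Two obstacles stand in the way of a general theory. Player X never sees the value of the current game, so it cannot tell how badly it has just played. Moreover, last-iterate convergence forbids repeating a costly experiment infinitely often, however rarely. We ask:

**Which motions of the equilibrium can heterogeneous learning track in the last iterate?**

**Our Contributions.** We replace the fixed strategy of [2] by an unknown path from a known set $\mathcal U$.

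- For every $\mathcal U$, a convergent heterogeneous learner exists exactly when a convergent full-information learner does (Theorem 1). Separability of $\mathcal U$ characterizes learnability to every accuracy, and also exact convergence when $\mathcal U$ is $F_\sigma$ (Theorem 3). This covers periodic games with distinct equilibria and unknown period.
- Deterministic simultaneous gradient play converges only when there is nothing to learn, even if the players pool their observations (Theorem 5).
- We bound the number of exploitable rounds over the infinite horizon, with the optimal leading constant and the optimal order of sensitivity to persistent perturbations (Theorems 7 and 9).
- When a hidden distal dynamical system drives the whole payoff matrix, convergence is possible without separability (Theorem 10).

### 1.1 Comparison with Related Work

**Heterogeneous Learning.** Learning against a best response underlies CFR-BR [17] and exploitability descent [20], both for fixed games. With a common Nash policy, the feedback is that of the cutting-plane game of Gollapudi et al. [15]. Horizon-free regret of order $d$ [5], and then of the optimal order $\sqrt d$ [16, 25], was obtained in 2026 for that game or the associated inverse optimization problem. Those results locate one fixed point of $\mathbb R^d$. Our unknown is an infinite sequence from an arbitrary set. The weight update in Algorithm 2 follows Joshi et al. [18], who raise the weight of hypotheses under which the learner has erred. Their learner is shown a correct action, whereas ours sees only a cut chosen after it has played.

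**Time-Varying Games.** Last-iterate convergence is known for games that converge or share an equilibrium [7, 8, 10, 11]. For moving equilibria, the bounds of [1, 8, 19, 27] depend on variation measures that grow linearly in a periodic game with distinct equilibria. We know of no earlier necessary and sufficient condition.

**Inductive Inference.** Learnability with finitely many errors has been characterized when the true label is revealed [4, 21], and Ryabko [24] relates separability to probabilistic prediction. We borrow identification by enumeration [14] and locking sequences [3]. The additional difficulty here is that errors are not observable.

## 2 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the $\ell_1$ norm, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $a^\pm=\max\{\pm a,0\}$. The largest absolute entry of a matrix $C$ is $\|C\|_{\max}$. The probability simplex in $\mathbb R^n$ is $\Delta$.

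### 2.1 Time-Varying Zero-Sum Games

Players X and Y have $n\ge2$ and $m\ge2$ actions. A *game* is a sequence $C_1,C_2,\ldots\in[-1,1]^{n\times m}$ of loss matrices for X. The value function and the *semi-duality gap* of a matrix $C$ are
$$V_C(x)=\max_y x^\top Cy,\qquad G_C(x)=V_C(x)-\min_{x'\in\Delta}V_C(x'),$$
where $y$ ranges over the mixed strategies of Y. Both functions are convex and 1-Lipschitz. The zeros of $G_C$ are the *Nash policies* of X. We abbreviate $V_t=V_{C_t}$ and $G_t=G_{C_t}$. As in [2], last-iterate convergence means $G_t(x_t)\to0$.

### 2.2 Three Kinds of Learners

- A **heterogeneous learner** chooses $x_t$ deterministically from $g_1,\dots,g_{t-1}$. Here $g_s=C_sy_s$, and $y_s$ is a best response to $x_s$. Its guarantees must hold for all choices of best responses.
- A **full-information learner** chooses $x_t$ from $C_1,\dots,C_{t-1}$. It may randomize, and is then judged by $\mathbb E\,G_t(x_t)$ on games fixed in advance.
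- A **simultaneous learner** chooses $(x_t,y_t)$ deterministically from $(C_sy_s,C_s^\top x_s)_{s<t}$. This includes self-play of Mirror Descent and its optimistic variants. It excludes Extra-Gradient, which queries each matrix twice.

A full-information learner can simulate a heterogeneous one. It can also be made deterministic by playing $\mathbb E\,x_t$, since $G_t$ is convex.

For heterogeneous play, put $r_t(p)=\langle g_t,x_t-p\rangle$. Since $V_t(x_t)=\langle g_t,x_t\rangle$ and $V_t(p)\ge\langle g_t,p\rangle$, every $p\in\Delta$ satisfies
$$r_t(p)\ \ge\ G_t(x_t)-G_t(p)\ \ge\ -G_t(p).\tag{1}$$

## 3 SETUP AND ALGORITHM

A *path* is a sequence $u=(u_t)$ in $\Delta$. Let $\mathcal U$ be a nonempty set of paths. A game is **$\mathcal U$-decomposable** if
$$G_t(u_t)=O(t^{-q})\quad\text{for some }u\in\mathcal U\text{ and }q>0.\tag{2}$$
This holds whenever $C_t=A_t+\mathcal E_t$, where $u_t$ is within $O(t^{-q})$ of a Nash policy of $A_t$ and $\|\mathcal E_t\|_{\max}=O(t^{-q})$. The learner knows $\mathcal U$, but not $u$, $q$ or the implied constant.

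A learner is **$\epsilon$-accurate on $\mathcal U$** if $\limsup_tG_t(x_t)\le\epsilon$ in every $\mathcal U$-decomposable game. It **converges on $\mathcal U$** if it is $0$-accurate.

We call $\mathcal U$ **separable** if it has a countable dense subset for $\|u-u'\|_{\sup}=\sup_t\|u_t-u'_t\|$. We call it **$F_\sigma$** if it is a countable union of sets closed under pointwise convergence. Such closed sets are compact in the product topology. A countable union of $\|\cdot\|_{\sup}$-compact sets is both separable and $F_\sigma$.

**Example 1 (Decomposable games).** The constant paths form a separable $F_\sigma$ set. After rescaling payoffs, the corresponding games include all decomposable games of [2].

**Example 2 (Periodic Nash policies).** The periodic paths of all periods form a separable $F_\sigma$ set. The corresponding games include all periodic games, with or without a shared equilibrium.

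**Example 3 (Unknown frequency).** For $n=2$, the paths $u_t=(\cos^2\omega t,\sin^2\omega t)$ with $0<\omega<\pi/2$ form a non-separable set. For distinct frequencies the first coordinates have mean square difference $1/4$, so the paths are at distance at least $1$.

**Remark 1.** Mirror Descent with prescribed vanishing steps can fail already on Example 1. Let $C_t$ be matching pennies for $t=8,16,32,\dots$ and zero otherwise. Projected gradient descent with steps $1/t$, started at $(1,0)$, keeps $x_{t,1}\ge3/4$. Its gap is therefore at least $1/2$ infinitely often. Thus Theorem 2 of [2] does not hold in its stated generality. Its proof shows that the step-weighted gaps are summable, which does not force the gaps to vanish.

Our first algorithm converts a deterministic full-information learner $L$ into a heterogeneous learner. Let
$$\mathcal H=\{h\in(\mathbb Q\cap[-1,1])^n:\min_ih_i\le0\}.$$
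For $h\in\mathcal H$, the *cut game* $[h]$ has first column $h$ and all other columns zero. Its gap is $G_{[h]}(x)=\langle h,x\rangle^+$.

For a finite string $\sigma$ over $\mathcal H$, let $L(\sigma)$ be the play of $L$ after seeing the corresponding cut games. List all finite strings as $\sigma_1,\sigma_2,\dots$, padding the list with empty strings so that $|\sigma_k|<k$.

---

**Algorithm 1** Averaged replicas against Best Response

**Require:** A deterministic full-information learner $L$.

For $t=1,2,\dots$:

1. For $k\le t$, let $p^k_t=L(\sigma_k,h_{|\sigma_k|+1},\dots,h_{t-1})$.
2. Play $x_t=\sum_{k\le t}2^{-k}p^k_t\big/\sum_{k\le t}2^{-k}$ and observe $g_t$.
3. Obtain $h_t\in\mathcal H$ by rounding each entry of $\frac12(g_t-\langle g_t,x_t\rangle\mathbf 1)$ down by at most $2^{-t}$.

---

Each replica sees the real cuts, preceded by its own fictitious history.

## 4 CONVERGENCE ANALYSIS

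### 4.1 Characterization of Learnable Time-Varying Games

**Theorem 1.** *For every $\mathcal U$, some heterogeneous learner converges on $\mathcal U$ if and only if some full-information learner does. Specifically, if $L$ converges on $\mathcal U$, then so does Algorithm 1.*

**Proof of Theorem 1.** By Section 2.2, it suffices to prove the second sentence. We use a locking lemma in the style of [3].

**Lemma 2.** *Let $L$ be a deterministic full-information learner that is $\epsilon$-accurate on $\mathcal U$, where $\epsilon\ge0$. Fix $u\in\mathcal U$, $\delta>2\epsilon$, and numbers $0\le a_t=O(t^{-q})$ with $q>0$. Call a string $(h_1,\dots,h_k)$ admissible if $\langle h_s,u_s\rangle\le a_s$ for all $s\le k$. Then there is an admissible $\sigma$ such that*
$$\|L(\sigma')-u_{|\sigma'|+1}\|\le\delta$$
*for every admissible string $\sigma'$ that begins with $\sigma$.*

Let $u$ satisfy (2), and put $a_t=G_t(u_t)$. By construction, every $p\in\Delta$ satisfies
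$$-\tfrac12r_t(p)-2^{-t}\le\langle h_t,p\rangle\le-\tfrac12r_t(p).\tag{3}$$
With (1), this gives $\langle h_t,u_t\rangle\le a_t$. A finite prefix does not affect (2), so every replica faces a $\mathcal U$-decomposable game. Hence $\langle h_t,p^k_t\rangle^+\to0$ for each $k$, and (3) yields $r_t(p^k_t)^-\to0$.

The function $r_t$ is affine and vanishes at the weighted mean $x_t$. Therefore
$$\sum_{k\le t}2^{-k}r_t(p^k_t)^+=\sum_{k\le t}2^{-k}r_t(p^k_t)^-.$$
Since $|r_t|\le2$ on $\Delta$, the right side tends to zero by dominated convergence. It follows that $r_t(p^k_t)\to0$ for every $k$.

Now fix $\delta>0$, and let $\sigma_k$ be the string given by Lemma 2. Replica $k$ sees only admissible extensions of $\sigma_k$, so $\|p^k_t-u_t\|\le\delta$ for all $t\ge k$. By (1),
$$G_t(x_t)\le a_t+r_t(u_t)\le a_t+r_t(p^k_t)+\delta.$$
Thus $\limsup_tG_t(x_t)\le\delta$, and $\delta$ was arbitrary. $\square$

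The learner never has to find out which replica is close to the Nash policy. Asymptotically, no replica does worse against $y_t$ than the weighted mean of the replicas, and so none can do better.

**Remark 2.** The proof also covers asymptotic zero-sum games [2] in which Y best-responds to matrices $B_t$ with $\|B_t-C_t\|_{\max}=O(t^{-q})$. Inequality (1) then loses $2\|B_t-C_t\|_{\max}$, which we add to $a_t$.

**Theorem 3.** *For every $\mathcal U$, the following are equivalent:*

*(a) $\mathcal U$ is separable.*

*(b) For every $\epsilon>0$, some heterogeneous learner is $\epsilon$-accurate on $\mathcal U$.*

*(c) For every $\epsilon>0$, some full-information learner is $\epsilon$-accurate on $\mathcal U$.*

*If $\mathcal U$ is $F_\sigma$, they are also equivalent to:*

*(d) Some heterogeneous learner converges on $\mathcal U$.*

**Proof of Theorem 3.** Clearly (d) implies (b), and (b) implies (c). Corollary 8 below shows that (a) implies (b).

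*(c) implies (a).* Apply Lemma 2 with $a_t=0$ and $\delta=3\epsilon$. Appending zero vectors preserves admissibility. Hence each $u\in\mathcal U$ has a string $\sigma$ such that the plays of $L$ along $(\sigma,0,0,\dots)$ stay within $3\epsilon$ of $u$ after round $|\sigma|$. Complete these plays to paths by choosing rational points in the first $|\sigma|$ rounds. Over all $\sigma$, this gives countably many paths, one of which is within $3\epsilon$ of any given $u\in\mathcal U$. As $\epsilon$ is arbitrary, $\mathcal U$ is separable.

*(a) implies (d) for $F_\sigma$ sets.* By Theorem 1, it suffices to construct a convergent full-information learner. In this argument, compactness refers to the product topology.

Fix a dense sequence $c^1,c^2,\dots$ in $\mathcal U$. The balls $B(i,l)=\{u:\|u-c^i\|_{\sup}\le2^{-l}\}$ are compact. For a nonempty compact $S\subseteq\mathcal U$, define $i_l$ recursively as the least index with
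$$S\cap B(i_1,1)\cap\dots\cap B(i_l,l)\ne\emptyset.$$
These sets shrink to a single path $\operatorname{sel}(S)\in S$.

If nonempty compact sets $S_t\subseteq\mathcal U$ decrease to $S_\infty$, then
$$\|\operatorname{sel}(S_t)-\operatorname{sel}(S_\infty)\|_{\sup}\to0.\tag{4}$$
To see this, suppose that the first $l-1$ indices of $S_t$ and $S_\infty$ agree for large $t$. The index $i_l$ of $S_\infty$ is then available for $S_t$. Each of the finitely many smaller indices gives decreasing compact sets with empty intersection, and so is eventually unavailable. By induction, any fixed number of indices eventually agree, which proves (4).

Write $\mathcal U=\bigcup_jK_j$ with nonempty compact sets, each listed infinitely often. Define the compact sets
$$S_{j,t}=\{u\in K_j:\ G_s(u_s)\le1/\ln(s+1)\text{ for all }j\le s<t\}.$$
In round $t$, take the least $j$ with $S_{j,t}\neq\emptyset$ and play $\operatorname{sel}(S_{j,t})_t$.

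This index is nondecreasing in $t$, and it is bounded by (2). It is therefore eventually a constant $j$. The path $u'=\operatorname{sel}(\bigcap_tS_{j,t})$ satisfies $G_t(u'_t)\to0$, and (4) gives $\|x_t-u'_t\|\to0$. Hence $G_t(x_t)\to0$. $\square$

In particular, one heterogeneous learner converges on Examples 1 and 2, and no learner of the three kinds converges on Example 3. The $F_\sigma$ hypothesis cannot be dropped.

**Proposition 4.** *For $n\ge3$, the set of all convergent paths is separable, but no full-information learner converges on it.*

Some condition on the rate in the definition of decomposable games is therefore unavoidable. Simultaneous play is far weaker than heterogeneous play.

**Theorem 5.** *If a simultaneous learner is $\epsilon$-accurate on $\mathcal U$, then $\limsup_t\|u_t-u'_t\|\le4\epsilon$ for all $u,u'\in\mathcal U$. A convergent simultaneous learner exists if and only if $\|u_t-u'_t\|\to0$ for all $u,u'\in\mathcal U$.*

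As in [2], the equilibrium strategy of Y is unrestricted here, and the proof uses this freedom.

### 4.2 Optimal Bounds on Exploitable Rounds

For a finite measure $w$ on $\Delta$, the centerpoint theorem [23] gives a point $x$ such that $w\{r>0\}\le(n-1)\,w\{r\le0\}$ for every affine $r$ vanishing at $x$. This is insufficient for us, because hypotheses on or near the cutting hyperplane cannot be discarded. The next lemma puts a margin on both sides and keeps the constant $n-1$.

**Lemma 6 (Centerpoints with margins).** *Let $w$ be a finitely supported finite measure on $\Delta$, and let $0<\theta\le1/8$. There is $x\in\Delta$ such that, for every $g\in[-1,1]^n$ and $r(p)=\langle g,x-p\rangle$,*
$$w\{p:r(p)>19\theta\}\ \le\ (n-1)\,w\{p:r(p)<-\theta^n\}.$$

The point $x$ is a deepest point of $w$, displaced by $\theta,\theta^2,\dots$ along a flag of directions. This hierarchy of trembles resembles that of proper equilibrium [22].

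---

**Algorithm 2** Centerpoint learning against Best Response

**Require:** A tolerance $0<\gamma\le8^{-n}$. Paths $p^k$ with entry rounds $t_k$, finitely many entering in each round. Priors $\pi_k>0$ with $\sum_k\pi_k\le1$.

Set $\theta=\gamma^{1/n}$ and $w_k=\pi_k$. For $t=1,2,\dots$:

1. Put mass $w_k$ at $p^k_t$ for each $k$ with $t_k\le t$. Play the point $x_t$ of Lemma 6 and observe $g_t$.
2. For these $k$, multiply $w_k$ by $\frac n{n-1}$ if $r_t(p^k_t)>19\theta$, and set $w_k=0$ if $r_t(p^k_t)<-\gamma$.

---

**Theorem 7.** *In any game, if $G_t(p^k_t)\le\gamma$ for all $t\ge t_k$, then Algorithm 2 satisfies*
$$\#\{t\ge t_k:\ G_t(x_t)>20\gamma^{1/n}\}\ \le\ \frac{\ln(1/\pi_k)}{\ln\frac n{n-1}}\ \le\ n\ln\frac1{\pi_k}.$$

**Proof of Theorem 7.** By Lemma 6, the weight added in a round is at most the weight removed. The total weight thus never exceeds $1$. By (1), $w_k$ is never set to zero.

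In each counted round, (1) gives $r_t(p^k_t)>20\theta-\gamma\ge19\theta$, so $w_k$ is multiplied by $\frac n{n-1}$. After $M$ such rounds, $\pi_k(\frac n{n-1})^M\le1$. $\square$

**Corollary 8.** *Let $0<\epsilon\le1$. Every separable $\mathcal U$ has an $\epsilon$-accurate heterogeneous learner. There is also a heterogeneous learner, independent of $P$, with $O(n^3P\ln(2/\epsilon))$ rounds of gap above $\epsilon$ in every game that has a $P$-periodic path of Nash policies.*

**Proof of Corollary 8.** Take $\gamma=(\epsilon/20)^n$. For the first claim, list each member of a countable dense subset infinitely often, with $t_k=k$ and $\pi_k=2^{-k}$. A member within $\gamma/2$ of the path in (2) is $\gamma$-optimal in all late rounds, so Theorem 7 applies to one of its copies.

For the second claim, take a $\gamma$-net of $\Delta$ with at most $(3/\gamma)^n$ points. Let the $P$-periodic paths in this net enter at round $P$ and share the prior $2^{-P}$ equally. $\square$

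**Theorem 9.**

*(a) For every $\gamma\in(0,1]$ and every heterogeneous learner, there are a game and an action $i$ such that $G_t(e_i)\le\gamma$ for all large $t$, while $G_t(x_t)\ge\gamma^{1/n}/2$ infinitely often.*

*(b) For every $N$, there are $N$ paths with the following property. For every deterministic full-information learner, there is a game in which one of these paths consists of Nash policies, while $G_t(x_t)\ge1/n$ in at least $\ln(N/n)/\ln\frac n{n-1}$ rounds.*

Part (a) matches Theorem 7 applied to the constant pure paths with all possible entry rounds. A full-information learner eventually attains gap $\gamma$ in that setting, by following the first path that has not exceeded $\gamma$ since its entry. Best-response feedback therefore costs exactly an $n$-th root under persistent perturbations, although it costs nothing for convergence. Part (b) shows that the leading constant in Theorem 7 is optimal whenever $20\gamma^{1/n}<1/n$.

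### 4.3 Distal Games: An Extension beyond Separability

The necessity of separability rests on payoffs that can be uninformative for arbitrarily long periods. We now suppose that a hidden state drives the whole matrix.

A **distal model** $(Z,\Phi,A)$ consists of a compact metric space $Z$, a continuous map $A:Z\to[-1,1]^{n\times m}$, and a homeomorphism $\Phi$ of $Z$ such that
$$\inf_{t\in\mathbb Z}\operatorname{dist}(\Phi^tz,\Phi^tz')>0\quad\text{whenever }z\ne z'.$$
A game *follows* the model if $\|C_t-A(\Phi^tz)\|_{\max}=O(t^{-q})$ for some $z\in Z$ and $q>0$. Its Nash policies need not be unique or depend continuously on the state.

**Theorem 10.** *For every countable list of distal models, one heterogeneous learner attains $G_t(x_t)\to0$ in every game that follows a model on the list. The learner uses only its own losses $\langle g_t,x_t\rangle$.*

**Corollary 11.** *One heterogeneous learner attains $G_t(x_t)\to0$ in every game of the form*
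$$C_t=F(\vartheta_1(t),\dots,\vartheta_d(t))+O(t^{-q}),$$
*where $F:(\mathbb R/\mathbb Z)^d\to[-1,1]^{n\times m}$ is Hölder continuous, the $\vartheta_i$ are real polynomials, and $q>0$. It knows none of $d$, $F$, $\vartheta_i$ and $q$.*

Linear phases give the quasi-periodic games. In particular, the paths of Example 3 can be tracked when the payoffs oscillate with them in this way.

## 5 CONCLUSION

When only the motion of the Nash policy is constrained, a best-responding opponent reveals as much for last-iterate convergence as the payoff matrices themselves. Separability marks the boundary of what can be learned, and deterministic simultaneous gradient play reaches none of the nontrivial cases.

These results concern information, and we make no claim of computational efficiency. Efficient learners for unknown frequencies remain to be found. Two other open questions are an intrinsic description of exact convergence beyond $F_\sigma$ sets, and whether randomization improves the exponent $1/n$.

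## APPENDIX: MISSING PROOFS

**Proof of Lemma 2.** Suppose the lemma fails. Then every admissible string has an admissible extension $\sigma'$, possibly itself, with $\|x-u_t\|>\delta$, where $x=L(\sigma')$ and $t=|\sigma'|+1$.

Choose $s\in\{\pm1\}^n$ with $\langle s,x-u_t\rangle=\|x-u_t\|$. The vector $\frac12(s-\langle s,u_t\rangle\mathbf 1)$ lies in $[-1,1]^n$. Its inner product with $u_t$ is $0$, and its inner product with $x$ exceeds $\delta/2$. Rounding it down slightly gives $h\in\mathcal H$ with $\langle h,u_t\rangle\le0$ and $\langle h,x\rangle>\delta/2$. The string $(\sigma',h)$ is again admissible.

Repeat this step, starting from the empty string. The result is a $\mathcal U$-decomposable game in which the gap of $L$ exceeds $\delta/2>\epsilon$ infinitely often, a contradiction. $\square$

**Proof of Proposition 4.** Eventually constant rational paths are dense, which gives separability. Fix a deterministic learner, and put $P=(e_1+e_3)/2$ and $Q=(e_2+e_3)/2$. We build a sequence of cut games in phases $k=2,3,\dots$. In a round of phase $k$, choose $s=\pm1$ with $s(x_{t,3}-\frac12)\ge0$.

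- If $x_{t,1}\ge1/4$, use the cut $\langle h,x\rangle=\frac12\big(s(x_3-\frac12)+x_1/k\big)$. The learner's gap is at least $1/(8k)$. Both $Q$ and $P+\frac sk(e_1-e_3)$ are Nash policies.
- If $x_{t,1}<1/4$, use the cut $\langle h,x\rangle=\frac12-x_1$ and end the phase. The gap exceeds $1/4$, and $P$ is a Nash policy.

If phase $k$ never ends, there is a path of Nash policies eventually equal to $Q$, while the gap stays at least $1/(8k)$. If every phase ends, there is a path of Nash policies converging to $P$, while the gap exceeds $1/4$ infinitely often. $\square$

**Proof of Theorem 5.** We may assume $\epsilon<1/2$. Fix $\beta\in(\epsilon,1/2)$. For a mixed strategy $y$, let $k$ index a largest coordinate, choose $j\ne k$, and put $b(y)=e_j-(y_j/y_k)e_k$. This vector lies in $[-1,1]^m$, has largest entry $1$, and is orthogonal to $y$.

Run the learner on the observations $(0,\beta b(y_t))$. This defines a sequence $(x_t,y_t)$ that depends on no path. Given $u\in\mathcal U$, put $\ell_t=\|x_t-u_t\|$ and choose $s_t\in\{\pm1\}^n$ with $\langle s_t,x_t-u_t\rangle=\ell_t$. Define
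$$C_t=a_t\,b(y_t)^\top,\qquad a_t=\begin{cases}\frac\beta{\ell_t}\big(s_t-\langle s_t,u_t\rangle\mathbf 1\big)&\text{if }\ell_t\ge2\beta,\\[2pt] \beta\mathbf 1&\text{otherwise.}\end{cases}$$
The entries of $C_t$ lie in $[-1,1]$. Also $C_ty_t=0$ and $C_t^\top x_t=\beta b(y_t)$, so this game reproduces the run.

In the first case, $V_t(x)\ge x^\top C_ty_t=0=V_t(u_t)$ for all $x$, and $G_t(x_t)=\beta$. In the second case, $V_t$ is constant. Thus $u_t$ is always a Nash policy, and $\epsilon$-accuracy forces $\ell_t<2\beta$ for all large $t$.

The same sequence $(x_t)$ serves every $u\in\mathcal U$, so $\limsup_t\|u_t-u'_t\|\le4\beta$. Let $\beta\downarrow\epsilon$. Conversely, if all paths in $\mathcal U$ are asymptotic to one another, playing any one of them converges. $\square$

**Proof of Lemma 6.** Define the depth of $p\in\Delta$ as
$$D(p)=\min_{c\in\mathbb R^n}w\{z:\langle c,z-p\rangle\ge0\}.$$
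It takes finitely many values, so it attains its maximum on every nonempty set.

*Step 1: construction of $x$.* Let $v_0$ be a deepest point of $\Delta$. Given $v_0,\dots,v_j$, let $F_j$ be their affine hull and $S_j$ their convex hull. If some point of $\Delta$ is at distance more than $8\theta$ from $F_j$, let $v_{j+1}$ be a deepest such point. Otherwise stop and put $J=j$. Each step raises the dimension, so $J\le n-1$.

For $j<J$, let $f_j\in F_j$ be nearest to $v_{j+1}$, and put $\eta_j=\|v_{j+1}-f_j\|>8\theta$. The unit vector $\nu_j=(v_{j+1}-f_j)/\eta_j$ is at distance $1$ from the linear space $F_j-F_j$. Set
$$c_0=v_0,\qquad c_{j+1}=c_j+\theta^{j+1}\nu_j,\qquad x=c_J.$$
Then $c_j\in F_j$ and $\|x-c_j\|\le2\theta^{j+1}$. We claim that
$$z\in F_j\ \text{ and }\ \|z-c_j\|\le\theta^j\quad\Longrightarrow\quad z\in S_j.\tag{5}$$
In particular, this gives $c_j\in\Delta$ for all $j$, and hence $x\in\Delta$.

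The claim is trivial for $j=0$. Assume it for $j$, and let $z\in F_{j+1}$ satisfy $\|z-c_{j+1}\|\le\theta^{j+1}$. Write $z=c_j+\alpha\nu_j+\ell$ with $\ell\in F_j-F_j$. The distance property of $\nu_j$ gives $|\alpha-\theta^{j+1}|\le\theta^{j+1}$. Hence $\lambda=\alpha/\eta_j$ lies in $[0,\theta^j/4]$. The point
$$z'=\frac{z-\lambda v_{j+1}}{1-\lambda}=\frac{c_j+\ell-\lambda f_j}{1-\lambda}$$
belongs to $F_j$ and satisfies
$$\|z'-c_j\|\le\frac{\|z-c_j\|+\lambda\|v_{j+1}-c_j\|}{1-\lambda}\le\frac{2\theta^{j+1}+\theta^j/2}{3/4}\le\theta^j.$$
So $z'\in S_j$, and $z=\lambda v_{j+1}+(1-\lambda)z'\in S_{j+1}$. This proves (5).

*Step 2: if $p\in\Delta$ and $r(p)>19\theta$, then some $v_i$ satisfies $D(v_i)\ge D(p)$ and $r(v_i)<-\theta^n$.* Let $j\le J$ be least with $\operatorname{dist}(p,F_j)\le8\theta$. The point $p$ was a candidate when each of $v_0,\dots,v_j$ was chosen, so all of them have depth at least $D(p)$.

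Let $f\in F_j$ be nearest to $p$, and put $\xi=c_j-f$. Then $\|\xi\|\le2+8\theta\le3$, and
$$\langle g,\xi\rangle\ge r(p)-\|x-c_j\|-\|p-f\|>9\theta.$$
By (5), the point $z=c_j+\theta^j\xi/3$ lies in $S_j$. It satisfies
$$r(z)=\langle g,x-c_j\rangle-\tfrac13\theta^j\langle g,\xi\rangle<2\theta^{j+1}-3\theta^{j+1}\le-\theta^n.$$
Since $r$ is affine, one of $v_0,\dots,v_j$ also has $r(v_i)<-\theta^n$.

*Step 3: conclusion.* Put $a=w\{r<-\theta^n\}$, and suppose that $w\{r>19\theta\}>(n-1)a$. Let $Y$ be the support of $w$, so that $w(Y)>na$. Consider the finite family of convex sets
$$R=\operatorname{conv}\{z\in Y:r(z)>19\theta\},\qquad\operatorname{conv}(Y\setminus E)\quad\text{for }E\subseteq Y\text{ with }w(E)\le a.$$
Any $n$ or fewer of these sets share a point of $Y$. Indeed, if $R$ is among them, the others remove weight at most $(n-1)a$ from a set of greater weight. Otherwise they remove weight at most $na$ from $Y$.

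Helly's theorem in dimension $n-1$ gives a point $p$ common to the whole family. As $p\in R$, we have $r(p)>19\theta$. Every closed halfspace $H$ containing $p$ has weight greater than $a$, since otherwise $p\in\operatorname{conv}(Y\setminus H)$, which is disjoint from $H$. Thus $D(p)>a$.

Step 2 now gives $v_i$ with $D(v_i)>a$ and $r(v_i)<-\theta^n$. Then $a\ge w\{r\le r(v_i)\}\ge D(v_i)>a$, a contradiction. $\square$

**Proof of Theorem 9.** (a) Put $\theta=(\gamma/2)^{1/n}\ge\gamma^{1/n}/2$. The *type* of $x\in\Delta$ is the least $j<n$ with $x_{j+1}>\theta x_j$, or $n$ if there is no such $j$. A point of type $n$ has $x_1>0$ and $x_n\le\theta^{n-1}x_1$.

Reading the index $n+1$ as $1$, answer a play $x_t$ of type $j$ with
$$g_t=-\theta e_j+\theta\,\frac{x_{t,j}}{x_{t,j+1}}\,e_{j+1}.$$
Then $g_t\in[-1,1]^n$ and $\langle g_t,x_t\rangle=0$. For type $n$ we also have $g_{t,1}\le\theta^n$.

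This defines an infinite run. Let $i$ be the least type that occurs infinitely often. Put $\kappa_t=\theta$ in rounds of type $i$, and $\kappa_t=\theta^n$ otherwise. Let $C_t$ have first column $g_t$ and all other columns equal to $-\kappa_t\mathbf 1$.

The first column is the unique best response to $x_t$, so this game reproduces the run. The least entry of $g_t$ is $-\theta\le-\kappa_t$, and therefore
$$G_t(x)=(\langle g_t,x\rangle+\kappa_t)^+.$$
In rounds of type $i$, we get $G_t(x_t)=\theta$ and $G_t(e_i)=0$. Every other late round has a type $j>i$. There $g_{t,i}=0$, unless $j=n$ and $i=1$, in which case $g_{t,i}\le\theta^n$. In both cases $G_t(e_i)\le2\theta^n=\gamma$.

(b) Let $f_1,f_2,\dots$ cycle through all maps $\{1,\dots,N\}\to\{1,\dots,n\}$, and put $p^k_t=e_{f_t(k)}$. Maintain a set $S$ of surviving indices, initially containing all of them.

Call a round *active* if $|S|\ge2$ and every fiber of $f_t$ contains at most $\lceil|S|/n\rceil$ survivors. In an active round, choose $j$ with $x_{t,j}\ge1/n$, use the game $[e_j]$, and delete the survivors with $f_t(k)=j$. In other rounds use the zero matrix.

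The learner's gap is at least $1/n$ in each active round. The set $S$ never becomes empty, and a permanent survivor is a Nash policy in every round. Each active round multiplies $|S|+n-1$ by at least $1-1/n$, and active rounds recur until $|S|=1$. Hence their number $M$, if finite, satisfies $n\ge(1-1/n)^MN$. $\square$

**Proof of Theorem 10.** A homeomorphism of a compact metric space is *minimal* if it has no proper nonempty closed invariant subset. Every backward orbit is then dense. It is *weakly mixing* if its product with itself is topologically transitive. We use three classical facts.

- Every orbit closure of a distal homeomorphism is minimal [9].
- The product of a minimal distal system and a minimal weakly mixing system is minimal. This is Furstenberg's disjointness theorem [13].
- There is a minimal weakly mixing homeomorphism $\Psi$ of a Cantor set $W$, for example Chacon's subshift [6].

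Finite products and finite disjoint unions of distal systems are distal, directly from the definition. Every nonempty compact metric space is a continuous image of the Cantor set, so we may fix a continuous surjection $\phi:W\to\Delta$. Write $V_z$ and $G_z$ for $V_{A(z)}$ and $G_{A(z)}$. These are jointly continuous in the state and the strategy.

**Lemma 12.** *For every distal model and every $\epsilon>0$, there are an integer $N$ and $\delta>0$ with the following property. If $G_z(x)\ge2\epsilon$, $G_{z'}(x)\le\epsilon$ and $\omega\in W$, then for some $1\le i\le N$ the point $p=\phi(\Psi^{-i}\omega)$ satisfies*
$$G_{\Phi^{-i}z}(p)<\epsilon,\qquad|V_{\Phi^{-i}z}(p)-V_{\Phi^{-i}z'}(p)|>\delta.\tag{6}$$

*Proof of Lemma 12.* Fix such a quadruple $(z,z',x,\omega)$. We first show that $V_z$ and $V_{z'}$ differ somewhere on the relatively open set $O=\{p\in\Delta:G_z(p)<\epsilon\}$.

Suppose they agree on $O$. A minimizer $x^*$ of $V_z$ is then a local minimizer of $V_{z'}$, and hence a global one. So $G_z=G_{z'}$ on the closure of $O$. Let $x'=(1-\lambda)x^*+\lambda x$ be the first point of the segment from $x^*$ to $x$ with $G_z(x')=\epsilon$. It lies in the closure of $O$, and $\lambda<1$. Convexity gives $\epsilon=G_{z'}(x')\le\lambda\epsilon$, a contradiction.

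Let $M$ be the orbit closure of $(z,z')$ under $\Phi\times\Phi$. Since $\phi$ is onto, the open set
$$\{(a,a',\eta)\in M\times W:\ G_a(\phi(\eta))<\epsilon,\ V_a(\phi(\eta))\ne V_{a'}(\phi(\eta))\}$$
is nonempty. The system $M\times W$ is minimal, so the backward orbit of $(z,z',\omega)$ enters this set. Thus (6) holds for some $i\ge1$ and $\delta>0$.

The same $i$ and $\delta$ work for all nearby quadruples. The quadruples satisfying the hypothesis form a compact set, so a finite subcover gives uniform $N$ and $\delta$. $\square$

*The learner.* Let $Z_k$ be the disjoint union of the first $k$ models, repeating models if the list is finite. Take $N_k$ and $\delta_k$ from Lemma 12 for $Z_k$ and $\epsilon=1/k$. Choose increasing integers $T_k\ge N_k+k+e^{2/\delta_k}$. Fix $\omega\in W$, and define the *probes* $d_t=\phi(\Psi^t\omega)$.

In a round $t\in[T_k,T_{k+1})$, call $z'\in Z_k$ *plausible* if
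$$|V_{\Phi^sz'}(x_s)-\langle g_s,x_s\rangle|\le\delta_k/2\qquad\text{for all }t-N_k\le s<t.$$
Play $d_t$ if $G_{\Phi^tz'}(d_t)\le1/k$ for some plausible $z'$. Otherwise play a Nash policy of $A(\Phi^tz')$ for some plausible $z'$. If no state is plausible, or if $t<T_1$, play arbitrarily.

*Convergence.* Let $z$ be the true state. We have $\langle g_s,x_s\rangle=V_s(x_s)$, and $\|C_s-A(\Phi^sz)\|_{\max}\le1/\ln s$ for large $s$. Every round $s$ in a window of stage $k$ satisfies $s\ge k$ and $1/\ln s\le\delta_k/2$. Hence $z$ is plausible in all rounds after some $t_0$.

Take $t\in[T_k,T_{k+1})$ with $k>t_0$, so that its window lies after $t_0$. By construction, some plausible $z'$ has $G_{\Phi^tz'}(x_t)\le1/k$. Suppose that $G_{\Phi^tz}(x_t)\ge2/k$. Lemma 12, applied to $(\Phi^tz,\Phi^tz',x_t,\Psi^t\omega)$, gives a round $s$ in the window with
$$G_{\Phi^sz}(d_s)<1/k,\qquad|V_{\Phi^sz}(d_s)-V_{\Phi^sz'}(d_s)|>\delta_k.$$
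In round $s$ the state $z$ was plausible and the threshold for playing the probe was at least $1/k$. So $x_s=d_s$. But then $z$ and $z'$ cannot both be plausible in round $t$, a contradiction. Therefore
$$G_t(x_t)\le 2/k+2\|C_t-A(\Phi^tz)\|_{\max}\to0.\qquad\square$$

**Proof of Corollary 11.** For $j\ge1$, give $\mathbb T^j=(\mathbb R/\mathbb Z)^j$ the maximum metric. Let $\mathcal F_j$ be the set of maps $F:\mathbb T^j\to[-1,1]^{n\times m}$ with $\|F(a)-F(b)\|_{\max}\le j\operatorname{dist}(a,b)^{1/j}$. It is compact in the uniform metric by the Arzelà–Ascoli theorem.

Model $j$ has states $(F,\alpha_0,\dots,\alpha_j)\in\mathcal F_j\times(\mathbb T^j)^{j+1}$ and payoff matrix $F(\alpha_0)$. Its map fixes $F$ and $\alpha_j$, and replaces $\alpha_i$ by $\alpha_i+\alpha_{i+1}$ for $i<j$.

This homeomorphism is distal. Two distinct states differ in $F$ or have a last coordinate $\alpha_i$ in which they differ, and that difference is invariant. Each game in the statement follows model $j$ for large $j$: pad $\vartheta$ with zero polynomials, and take $\alpha_i$ to be its $i$-th forward difference at $0$. Theorem 10 now applies. $\square$
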